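\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\err}{\mathsf{e}}
\date{}

\begin{document}

\begin{center}
{\Large \textbf{A Lyapunov Exponent Criterion for Exact Filtering in a Class of Nonlinear State-Space Models with Vanishing Observational Noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider stationary nonlinear state-space models whose observation noise tends to zero, and ask when the filter collapses onto the hidden state. For linear Gaussian models the classical answer is that the system must be invertible and minimum phase. We prove a nonlinear version of this theorem. Take linear observations and additive signal noise of any rank. Assume smoothness, ergodicity, detectability and a regularity condition that includes an invariant density. Then the filter becomes exact if and only if every noise direction is observed and the top Lyapunov exponent $\lambda$ of the zero dynamics satisfies $\lambda\le 0$. Otherwise the limiting filter has no atoms. No contraction property is assumed. If every noise direction is observed and the linearized model is also controllable, the error has the order of the observation noise if and only if $\lambda<0$. Under analogous assumptions, the criterion $\lambda\le0$ holds for continuously observed diffusions with a smooth inverse system, and for observation-driven time series such as EGARCH.
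\end{abstract}

\section{Introduction}

In filtering one tracks a hidden Markov process $\{X_n\}$ through its conditional law given past measurements. Accurate sensors lead to observation equations such as
\begin{equation}\label{eq:obs}
Y_n^{\Delta}=AX_n+\Delta^{1/2}\epsilon_n,
\end{equation}
where $A$ is a $d_y\times d_x$ matrix and $\Delta$ is small (low noise) or zero (degenerate noise). Zhumekenov et al.~\cite{source} design particle filters for \eqref{eq:obs} that remain well defined at $\Delta=0$. They show that, at each fixed time, the error of the low noise algorithm converges to that of the degenerate one. Related algorithms are given in \cite{smcmc,beh}. All of them take the degenerate filter as their point of reference.

This article asks whether any uncertainty is left in the degenerate filter after a long time. In other words, do accurate observations of part of the state eventually determine all of it? If $d_y<d_x$ and the signal has a transition density, as in \cite{source}, they do not, because fresh noise enters the unobserved coordinates at every step. Many models, however, have fewer noises than states. Examples are moving average and volatility models, and randomly forced mechanical systems. For these the question is the \emph{maximal accuracy} problem of filtering theory.

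For linear Gaussian models it was solved by Kwakernaak and Sivan \cite{ks}; see \cite{shaked} for discrete time. The filter becomes exact precisely when the system is left invertible and has no unstable zeros. For instance, the past of $\nu_n+a\nu_{n-1}$ determines $\nu_n$ if and only if $|a|\le1$. For nonlinear models there are partial results, such as \cite{zd,picard}. Van Handel \cite{vh_max} gave an abstract characterization, which becomes an explicit criterion for finite state spaces and for linear Gaussian models. To our knowledge, no explicit necessary and sufficient condition was known for a general class of smooth nonlinear models.

There is a natural candidate. Solving the observation equation for the noise turns the model into a recursion for the state that is driven by the data. Its restriction to states compatible with the data is the \emph{zero dynamics} of control theory \cite{isidori}, and we write $\lambda$ for its top Lyapunov exponent. This recursion is known to converge under contraction conditions that are uniform in the state \cite{sm}. The sign of $\lambda$ is known to govern its local behaviour \cite{pc,chantong,sorokin}. Such results concern one particular estimator, and they do not settle the question for the filter. A negative exponent says nothing about a distant initial guess, a zero exponent gives no contraction at all, and a positive exponent does not obviously rule out a better estimator.

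We show that $\lambda$ nevertheless decides the matter. The contributions are these.
\begin{itemize}
\item[(i)] Consider a smooth, ergodic and detectable model that has a smooth inverse system and an invariant density, and satisfies a mild rank condition. We prove that its degenerate filter is a point mass if $\lambda\le0$, and has no atoms if $\lambda>0$.
\item[(ii)] For $X_n=F(X_{n-1})+B\nu_n$ observed through \eqref{eq:obs}, under assumptions of the same kind, we characterize exact filtering with no restriction on $A$ or on the rank of the noise. If the linearized model is controllable, the exact cases split further: the error is of order $\Delta^{1/2}$ when $\lambda<0$, and is not when $\lambda=0$.
\item[(iii)] In the setting of (ii), suppose that every noise direction is observed, the signal is ergodic in total variation and the initial state is known. We show that the low noise filter converges to the degenerate one \emph{uniformly in time} if and only if $\lambda\le0$.
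\item[(iv)] We obtain the criterion in (i) for observable diffusions that have a smooth inverse system and are observed in continuous time. The sensor may be nonlinear and the noise may depend on the state.
\end{itemize}
The precise statements are Theorem~\ref{thm:main} for (i), Theorems~\ref{thm:lin} and~\ref{thm:rate} for (ii), Proposition~\ref{prop:known} for (iii) and Theorem~\ref{thm:diff} for (iv).

The closest results in ergodic theory concern compositions of \emph{independent} random maps. There, negative exponents give atomic sample measures \cite{lejan}, and positive exponents give densities along unstable manifolds \cite{ly}. The latter property is also known for the filter of a uniformly hyperbolic deterministic signal \cite{okb}. In our setting the maps are selected by data whose law depends on the state, the data may impose exact constraints, and no hyperbolicity is assumed. Our proof for $\lambda>0$ borrows the idea of hyperbolic times \cite{abv}. Our proof for $\lambda\le0$ borrows the comparison of test errors with prior mass from Bayesian consistency theory \cite{schwartz}.

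Section~\ref{sec:model} sets up the problem and states the general criterion. Section~\ref{sec:lin} treats linear observations with additive noise, and Section~\ref{sec:diff} treats diffusions. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Modeling and Filtering}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $\partial$ for derivatives in the state and $M^{+}$ for the pseudo-inverse of a matrix. The closed ball of radius $r$ about $x$ is $\mathsf{B}(x,r)$. A \emph{copy of $X$ given $\mathcal{G}$} is a random variable that, conditionally on the $\sigma$-field $\mathcal G$, has the same law as $X$ and is independent of everything else.

\subsection{State-Space Model}

Consider, for $n\in\mathbb{Z}$,
\begin{equation}\label{eq:ssm}
Y_n^\Delta=H(X_n)+\Delta^{1/2}\epsilon_n,\qquad X_n=F(X_{n-1},\nu_n).
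\end{equation}
The signal $X_n\in\R^{d_x}$ is stationary, with marginal law $\mu$. The noises $\nu_n\in\R^{d_\nu}$ are i.i.d., and $\nu_n$ is independent of $(X_j)_{j<n}$. The $\epsilon_n\in\R^{d_y}$ are i.i.d.\ standard Gaussian and independent of the signal.

Let $\pi^\Delta$ be the law of $X_0$ given $(Y^\Delta_n)_{n\le0}$. By martingale convergence, it describes the usual filter after a long time. We write $\pi^\star$ for the case $\Delta=0$. With $X_0'$ a copy of $X_0$ given $(Y^\Delta_n)_{n\le0}$, set
\[
\err(\Delta)=\E\big[|X_0'-X_0|\wedge1\big].
\]
The following fact is elementary; see \cite{vh_max} for the same observation in continuous time.

\begin{lem}\label{lem:limit}
As $\Delta\downarrow0$, $\pi^\Delta\to\pi^\star$ weakly in probability and $\err(\Delta)\to\err(0)$.
\end{lem}

We say that \emph{filtering is exact} if $\lim_{\Delta\downarrow0}\err(\Delta)=0$. By the lemma, this holds if and only if $\pi^\star$ is almost surely the point mass at $X_0$. Equivalently, $X_0$ is a measurable function of the noise-free past.

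\subsection{Input Parameterization}\label{sec:input}

If filtering is exact then, by the Markov property, $X_n$ is a function of $X_{n-1}$ and $Y^0_n$. We study models in which this holds in a smooth way, with part of the data acting as an input that drives the state.

Let $\mathsf U$ be a Polish space with a $\sigma$-finite measure $du$. For $(u,x)\in\mathsf U\times\R^{d_x}$ we are given a point $T_u(x)\in\R^{d_x}$, a countable (possibly empty) family of real numbers $k_u(x)=(k_u^i(x))_i$, and a strictly positive probability density $p(u|x)$ in $u$. These are jointly measurable, $T_u$ and $k^i_u$ are $\mathcal C^2$ in $x$, and $p(u|\cdot)$ is continuous. We suppose that $(X_n,U_n)_{n\in\mathbb Z}$ is stationary, that $U_n$ has density $p(\cdot|X_{n-1})$ given $(X_j,U_j)_{j<n}$, and that
\begin{equation}\label{eq:input}
X_n=T_{U_n}(X_{n-1}),\qquad Y_n=\big(U_n,\,k_{U_n}(X_{n-1})\big).
\end{equation}
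We call $T$ the \emph{inverse system}. Here $Y_n$ is the noise-free observation, $\cY_n=\sigma(Y_j:j\le n)$, and $\pi^\star$ and $\err(0)$ refer to the law of $X_0$ given $\cY_0$.

For example, suppose that $F$ and $H$ in \eqref{eq:ssm} are $\mathcal C^2$ and that $\nu_n$ has a positive continuous density. Suppose also that $d_\nu$ fixed components of $\nu\mapsto H(F(x,\nu))$ form a diffeomorphism of $\R^{d_\nu}$ for every $x$. Then these components are $U_n$, the map $T$ is found by solving for $\nu$, and $k=H\circ T$.

For an input sequence $u$, put $x_j(x,u)=T_{u_j}\circ\cdots\circ T_{u_1}(x)$. The functions
\[
x\mapsto k^i_{u_j}\big(x_{j-1}(x,u)\big),\qquad 1\le j\le n,
\]
are the \emph{constraints up to time $n$}. When $u=(U_1,U_2,\dots)$, their values at $X_0$ are part of the data. Let $\sN_0\subset\R^{d_x}$ be the common kernel of their derivatives at $X_0$, over all $n$, and let $\sN_j$ be its time shift. With $M_j=\partial T_{U_{j+1}}(X_j)$, the chain rule gives $M_j\sN_j\subset\sN_{j+1}$. The \emph{top Lyapunov exponent of the zero dynamics} is
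\begin{equation}\label{eq:lambda}
\lambda=\lim_{n\to\infty}\frac1n\log\big\|M_{n-1}\cdots M_0|_{\sN_0}\big\|\in[-\infty,\infty).
\end{equation}

\subsection{A Criterion for Exact Filtering}

Let $C_n\ge1$ be the smallest number such that, for all $x\in\mathsf B(X_n,1)$ and with $u=U_{n+1}$,
\[
\|\partial T_u(x)\|\le C_n,\qquad \|\partial^2T_u(x)\|\le C_n,\qquad \Big|\log\frac{p(u|x)}{p(u|X_n)}\Big|\le C_n|x-X_n|^{1/2}.
\]
Let $\rho_n(x,u)$ be the dimension of the span of the gradients at $x$ of the constraints up to time $n$. Let $\rho$ be the smallest integer such that $\sup_x\rho_n(x,u)\le\rho$ for every $n$ and almost every $u\in\mathsf U^n$. We use the following assumption.

\begin{itemize}
\item[(\textbf{A1})]
\begin{enumerate}
\item The process $(X_n,U_n)$ is ergodic and $\E[\log C_0]<\infty$.
\item The law $\mu$ has a Lebesgue density, and $\PP(\rho_n(X_0,U_{1:n})=\rho)>0$ for some $n$.
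\item If the initial states $x$ and $x'$ give $(Y_n)_{n\ge1}$ the same law, then $|x_n(x,U)-x_n(x',U)|\to0$ in probability under that law.
\end{enumerate}
\end{itemize}

By 1.\ and Kingman's subadditive ergodic theorem, the limit \eqref{eq:lambda} exists and is almost surely constant.

The density in 2.\ plays the part of controllability in the linear theory. The rank condition in 2.\ holds if $\rho=0$, if $\mu$ has full support, or if the constraints are real-analytic in $x$. Indeed, for some $n$ and a set of $u$ of positive measure, the rank $\rho$ is attained on a non-empty open set of $x$. That set has positive $\mu$-measure in each of the three cases, and $p>0$.

Finally, 3.\ is detectability. It holds in particular if distinct states give the data distinct laws.

\begin{thm}\label{thm:main}
Assume (A1) 1.--2.
\begin{enumerate}
\item[(a)] If $\lambda>0$, then $\err(0)>0$.
\item[(b)] Assume also (A1) 3. If $\lambda\le0$, then $\pi^\star$ is almost surely the point mass at $X_0$. If $\lambda>0$, then almost surely $\pi^\star$ has no atoms.
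\end{enumerate}
\end{thm}

The proof is in Appendices~\ref{app:local}--\ref{app:suff}.

\begin{rem}
The exponent $\lambda$ is computed from the linearized model along one typical trajectory. The conclusion is global, and (a) applies to every estimator. Part (b) covers the critical case $\lambda=0$, and it excludes intermediate behaviour such as a limiting filter carried by two points.
\end{rem}

\section{Linear Observations and Additive Noise}\label{sec:lin}

We now take
\begin{equation}\label{eq:add}
Y_n^\Delta=AX_n+\Delta^{1/2}\epsilon_n,\qquad X_n=F(X_{n-1})+B\nu_n,
\end{equation}
where $A$ is any $d_y\times d_x$ matrix and $B$ is a $d_x\times d_\nu$ matrix of rank $d_\nu\ge1$. For Gaussian $\nu_n$ this is the additive model of \cite{source} in time-homogeneous form, with the signal covariance allowed to be singular.

\begin{itemize}
\item[(\textbf{A2})]
\begin{enumerate}
\item $F$ is $\mathcal C^2$ with bounded first and second derivatives. The noise has a bounded, positive $\mathcal C^1$ density $p_\nu$, the function $|\nabla\log p_\nu|$ grows at most polynomially, and $\E[\log(1+|\nu_1|)]<\infty$.
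\item The signal is ergodic and $\mu$ has a Lebesgue density. In addition, $\mu$ has full support, or $F$ is real-analytic, or $\operatorname{rank}A\le d_\nu$.
\item Suppose that the trajectories from $x$ and $x'$ satisfy $Ax_n=Ax_n'$ for all $n\ge1$, whatever common noise sequence drives them. Then $|x_n-x_n'|\to0$ in probability when the common noise is $(\nu_n)_{n\ge1}$.
\end{enumerate}
\end{itemize}
Gaussian and Student noises satisfy 1. Condition 3.\ holds if \eqref{eq:add} is observable as a control system. It also holds if trajectories with common noise always merge.

\subsection{When the Filter is Exact}

The zero dynamics of \eqref{eq:add} consist of the first order perturbations that leave the data unchanged:
\begin{equation}\label{eq:zero}
v_n=\partial F(X_{n-1})v_{n-1}+Bw_n,\qquad Av_n=0,\qquad n\ge1.
\end{equation}
If $\operatorname{rank}(AB)=d_\nu$, a solution is determined by $v_0$, and $v_{n+1}=M_nv_n$ with
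\[
M_n=\big(I-B(AB)^+A\big)\partial F(X_n).
\]
We then define $\lambda$ by \eqref{eq:lambda}, with $\sN_0$ the set of $v_0$ for which \eqref{eq:zero} has a solution. For linear $F$, $\lambda$ is the logarithm of the largest modulus of an invariant zero.

\begin{thm}\label{thm:lin}
Assume (A2). Then
\[
\lim_{\Delta\downarrow0}\err(\Delta)=0\quad\Longleftrightarrow\quad \operatorname{rank}(AB)=d_\nu\ \text{ and }\ \lambda\le0 .
\]
In all other cases, almost surely $\pi^\star$ has no atoms.
\end{thm}

\subsection{The Size of the Error}

We call the linearized model \emph{controllable} if, for some $n_0$, the derivative of $X_{n_0}$ with respect to $(\nu_1,\dots,\nu_{n_0})$ has rank $d_x$ with positive probability. As before, $X_0'$ is a draw from $\pi^\Delta$.

\begin{thm}\label{thm:rate}
Assume (A2) and $\operatorname{rank}(AB)=d_\nu$. If $\lambda<0$, then
\begin{equation}\label{eq:tight}
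\lim_{t\to\infty}\limsup_{\Delta\downarrow0}\PP\big(|X_0'-X_0|>t\Delta^{1/2}\big)=0.
\end{equation}
If the linearized model is controllable, then \eqref{eq:tight} holds only if $\lambda<0$.
\end{thm}

\begin{rem}
For controllable models with $\operatorname{rank}(AB)=d_\nu$, the two theorems give a trichotomy. If $\lambda<0$, the whole state is recovered to the precision of the sensor. If $\lambda=0$, the error tends to zero, but not at that rate. If $\lambda>0$, it does not tend to zero.
\end{rem}

\subsection{A Known Initial State}

In \cite{source} the initial state is known. If $\operatorname{rank}(AB)=d_\nu$, the degenerate filter is then a point mass at all times, whatever the value of $\lambda$. The next result says when the low noise filter shares this property uniformly in time. Let $\err_n(\Delta)=\E[|X_n''-X_n|\wedge1]$, where $X_n''$ is a copy of $X_n$ given $(X_0,Y^\Delta_{1:n})$.

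\begin{prop}\label{prop:known}
Assume (A2) and $\operatorname{rank}(AB)=d_\nu$. Suppose that the law of $X_n$ given $X_0=x$ converges to $\mu$ in total variation for $\mu$-almost every $x$. Then $\err_n(0)=0$ for all $n$, and
\[
\lim_{\Delta\downarrow0}\,\sup_{n\ge1}\err_n(\Delta)=0\quad\Longleftrightarrow\quad\lambda\le0.
\]
\end{prop}

The results of this section are proved in Appendices~\ref{app:lin} and~\ref{app:rate}.

\section{Continuously Observed Diffusions}\label{sec:diff}

Consider a stationary diffusion in $\R^{d_x}$, with marginal law $\mu$, that is observed in white noise:
\begin{equation}\label{eq:sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad dY^\Delta_t=h(X_t)dt+\Delta^{1/2}dV_t .
\end{equation}
Here $W$ and $V$ are independent Brownian motions of dimensions $d_\nu$ and $d_y$, and $h$ is $\mathcal C^2$. We define $\pi^\Delta$ and $\err(\Delta)$ as before, conditioning on the increments of $Y^\Delta$ up to time $0$. Lemma~\ref{lem:limit} remains true.

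Let $h^1$ consist of $d_\nu$ linear combinations of the components of $h$, and suppose that $\Gamma=(\partial h^1)\sigma$ is invertible everywhere. With $\mathcal L$ the generator of $X$, set
\[
S=(\Gamma\Gamma^\top)^{1/2},\qquad f=S^{-1}\mathcal Lh^1,\qquad\tilde\sigma=\sigma\Gamma^{-1}S,\qquad g=b-\tilde\sigma f .
\]
The process defined by $d\tilde U_t=S(X_t)^{-1}dh^1(X_t)$ can be computed from the noise-free data, because $S(X_t)^2$ is the rate of quadratic variation of $h^1(X_t)$. By It\^o's formula,
\begin{equation}\label{eq:invsde}
d\tilde U_t=f(X_t)dt+d\tilde W_t,\qquad dX_t=g(X_t)dt+\tilde\sigma(X_t)d\tilde U_t,
\end{equation}
where $d\tilde W_t=(S^{-1}\Gamma)(X_t)dW_t$ is again a Brownian motion.

The second equation in \eqref{eq:invsde} is the inverse system. Let $J_t$ be the derivative of its solution with respect to $X_0$, with $\tilde U$ held fixed. Put
\[
\sN_0=\{v:\partial h(X_t)J_tv=0\text{ for all }t\ge0\},\qquad\lambda=\lim_{n\to\infty}\frac1n\log\|J_n|_{\sN_0}\| .
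\]

\begin{itemize}
\item[(\textbf{A3})]
\begin{enumerate}
\item $b$ and $\sigma$ are Lipschitz and $\Gamma$ is invertible everywhere. The functions $f,g,\tilde\sigma$ are $\mathcal C^3$, with bounded derivatives of orders one to three.
\item The chain $(X_n)_{n\in\mathbb Z}$ is ergodic, and $\mu$ has a Lebesgue density, full support and a finite second moment.
\item Distinct initial states give $(h(X_t))_{t\ge0}$ distinct laws.
\end{enumerate}
\end{itemize}

\begin{thm}\label{thm:diff}
Assume (A3). Then $\lim_{\Delta\downarrow0}\err(\Delta)=0$ if and only if $\lambda\le0$. If $\lambda>0$, then almost surely $\pi^\star$ has no atoms.
\end{thm}

The proof is in Appendix~\ref{app:diff}.

\begin{rem}
If $\sigma=B$ and $h(x)=Ax$ with $\operatorname{rank}(AB)=d_\nu$, then (A3) 1.\ holds whenever $b$ is $\mathcal C^3$ with bounded derivatives. Suppose further that the observed coordinates are exactly the forced ones. Then $\lambda$ is the largest conditional Lyapunov exponent of Pecora and Carroll \cite{pc}. Under (A3), their local test for synchronization is thus also the test for exact filtering, with the critical case counted as a success.

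One may also append to $h$ any $\mathcal C^2$ function of the state that is determined by the past output, since this does not change $\pi^\star$. A typical example is a velocity, when the position is observed.
\end{rem}

\section{Examples}\label{sec:ex}

In both examples $\nu_n$ is a scalar standard Gaussian variable.

\subsection{Nonlinear Moving Average}

Let
\[
Y_n^\Delta=\nu_n+\psi(\nu_{n-1})+\Delta^{1/2}\epsilon_n,
\]
where $\psi$ is $\mathcal C^2$ with bounded first and second derivatives and $\psi'\neq0$ almost everywhere. This is \eqref{eq:add} with $X_n=(Y^0_n,\nu_n)^\top$, $F(x)=(\psi(x_2),0)^\top$, $B=(1,1)^\top$ and $A=(1,0)$. The state has a density, trajectories with common noise merge after two steps, and the linearized model is controllable. Hence all results of Section~\ref{sec:lin} apply, with
\[
\lambda=\E[\log|\psi'(\nu_1)|].
\]
For $\psi=a\tanh$ with $a\ne0$, filtering is exact if and only if
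\[
|a|\le\exp\big(2\,\E[\log\cosh\nu_1]\big)\approx2.115 .
\]
The error is of order $\Delta^{1/2}$ if and only if the inequality is strict. By comparison, the inverse recursion $z\mapsto y-a\tanh z$ is a contraction only for $|a|<1$.

\subsection{EGARCH Volatility}

In the EGARCH(1,1) model one observes the returns $U_n=e^{X_{n-1}/2}\nu_n$, where
\[
X_n=\alpha+\beta X_{n-1}+\gamma\nu_n+\kappa|\nu_n|.
\]
Take $|\beta|<1$ and $|\gamma|\ne|\kappa|$. This is \eqref{eq:input} with no constraints and
\[
T_u(x)=\alpha+\beta x+(\gamma u+\kappa|u|)e^{-x/2}.
\]
The stationary solution is ergodic and has a density, $C_0$ is at most a constant multiple of $1+\nu_1^2$, and the law of $U_1$ determines the initial state. So (A1) holds. By Theorem~\ref{thm:main}, the volatility is a measurable function of past returns if and only if
\[
\E\Big[\log\big|\beta-\tfrac12(\gamma\nu_1+\kappa|\nu_1|)\big|\Big]\le0 .
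\]
The results in \cite{sm,sorokin} concern the convergence of the usual recursive estimate. The present statement shows that, when this inequality fails, no estimate at all recovers the volatility.

\section{Conclusions}\label{sec:conc}

For the models considered here, the invertibility and minimum phase conditions of linear filtering theory carry over to nonlinear dynamics, with zeros replaced by Lyapunov exponents. This bears on algorithms such as those of \cite{source} when the signal noise is singular. If every noise direction is observed, then particles move deterministically at $\Delta=0$. For $\lambda\le0$ their long-time target is a single point. For $\lambda>0$ it has no atoms, and Proposition~\ref{prop:known} shows that the degenerate problem with a known start is a poor guide to the low noise problem over long horizons.

Several questions remain open. We have not treated non-stationary signals, or inverse systems with singularities, which arise for instance when the sensor folds the state space. We have not determined the rate of convergence when $\lambda=0$, nor the dimension of $\pi^\star$ when $\lambda>0$.

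\appendix

\section{Proofs and Auxiliary Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:limit} and a Comparison of Copies}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\varphi$ be bounded and measurable. As the observation noise is independent of the signal, $\pi^\Delta(\varphi)$ is the conditional expectation of $\pi^\star(\varphi)$ given the noisy data. The variable $\pi^\star(\varphi)$ is an $\mathbb L_2$ limit of bounded continuous functions of finitely many noise-free observations (increments of $Y^0$, in continuous time). Each such function, evaluated at the noisy observations instead, converges to its noise-free value in $\mathbb L_2$ as $\Delta\downarrow0$. Hence $\pi^\Delta(\varphi)\to\pi^\star(\varphi)$ in $\mathbb L_2$. This gives weak convergence in probability, and so convergence of $\err(\Delta)=\E\iint(|x-x'|\wedge1)\pi^\Delta(dx)\pi^\Delta(dx')$.
\end{proof}

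\begin{lem}\label{lem:copy}
Let $\mathcal G\subset\mathcal H$, and let $X'$ and $X''$ be copies of $X$ given $\mathcal G$ and $\mathcal H$ respectively. Then
\[
\PP(|X''-X|>2t)\le2\PP(|X'-X|>t),\qquad\E[|X''-X|\wedge1]\le2\E[|X'-X|\wedge1].
\]
\end{lem}
\begin{proof}
Take $X'$ independent of $(X,X'')$ given $\mathcal G$. Then $(X'',X')$ and $(X,X')$ have the same law, and the triangle inequality gives both claims.
\end{proof}

\subsection{Local Structure of the Inverse System}\label{app:local}

Assume (A1) 1.--2. There are only countably many ways to select $\rho$ constraints. So, for some $\ell\ge1$, we can select $\rho$ constraints up to time $\ell$ whose gradients at $(X_0,U_{1:\ell})$ are linearly independent with positive probability. Collect them in $G(x,u_{1:\ell})\in\R^\rho$, and write $G_j=G(\cdot,U_{j+1:j+\ell})$. Fix $R\ge1$ such that the event
\[
\cR_j=\big\{\operatorname{rank}\partial G_j(X_j)=\rho,\ \ \|\partial G_j(X_j)^+\|\le R,\ \ \|\partial^2G_j\|\le R\text{ on }\mathsf B(X_j,1)\big\}
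\]
has positive probability. If $\rho=0$, then $\cR_j$ is the whole sample space.

\begin{lem}\label{lem:leaf}
For every $n\ge\ell$ and almost every $u\in\mathsf U^n$, the following holds. All constraints up to time $n$ are constant along any $\mathcal C^1$ curve on which $G(\cdot,u_{1:\ell})$ is constant and $\partial G$ has rank $\rho$. Moreover, almost surely $\sN_j=\ker\partial G_j(X_j)$ whenever this matrix has rank $\rho$.
\end{lem}
\begin{proof}
Where $\partial G$ has rank $\rho$, the gradient of every constraint lies in the span of its rows, by the definition of $\rho$. Both claims follow.
\end{proof}

We use the constraints to modify the matrices $M_j$. Let $\Pi_j$ be the orthogonal projection onto $\sN_j$ on the event $\cR_j$, and the identity otherwise. For $i\le j$ set
\[
\Phi(i,j)=M_{j-1}\Pi_{j-1}\cdots M_i\Pi_i,\qquad \Phi(j,j)=I,\qquad C_j'=(1+R^2)C_j .
\]
On $\sN_i$, the map $\Phi(i,j)$ agrees with $M_{j-1}\cdots M_i$.

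\begin{lem}\label{lem:dev}
Almost surely, for all $|\delta|\le1$,
\[
\big|T_{U_{j+1}}(X_j+\delta)-X_{j+1}-M_j\Pi_j\delta\big|\le C'_j\big(|\delta|^2+|G_j(X_j+\delta)-G_j(X_j)|\big).
\]
\end{lem}
\begin{proof}
By Taylor's theorem the left side is at most $C_j|\delta|^2+C_j|(I-\Pi_j)\delta|$. The second term vanishes off $\cR_j$. On $\cR_j$,
\[
|(I-\Pi_j)\delta|\le R|\partial G_j(X_j)\delta|\le R|G_j(X_j+\delta)-G_j(X_j)|+R^2|\delta|^2 . \qedhere
\]
\end{proof}

Suppose that all constraints, for the input $U$, take the same values at $x'$ and at $X_0$. Put $\delta_j=x_j(x',U)-X_j$. Then $G_j(X_j+\delta_j)=G_j(X_j)$ for all $j\ge0$. So, as long as $|\delta_0|,\dots,|\delta_{j-1}|\le1$,
\begin{equation}\label{eq:duhamel}
|\delta_j-\Phi(0,j)\delta_0|\le\sum_{i=0}^{j-1}\|\Phi(i+1,j)\|\,C_i'\,|\delta_i|^2 .
\end{equation}

The next lemma is a standard tempering argument.

\begin{lem}\label{lem:temp}
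For each real $\lambda'>\lambda$ there is a stationary sequence of finite random variables $\Lambda_j\ge1$ such that $\|\Phi(i,j)\|\le\Lambda_je^{\lambda'(j-i)}$ for all $i\le j$. Moreover, $\sup_{j\in\mathbb Z}(\Lambda_j+C_j')e^{-\theta|j|}<\infty$ almost surely, for every $\theta>0$.
\end{lem}
\begin{proof}
Let $\tau\ge0$ be the first time at which $\cR_\tau$ occurs. It is finite by ergodicity. For $n>\tau$,
\[
\|M_{n-1}\cdots M_0|_{\sN_0}\|\le\|\Phi(0,n)\|\le\|M_{n-1}\cdots M_\tau|_{\sN_\tau}\|\,\|\Phi(0,\tau)\|,
\]
so $n^{-1}\log\|\Phi(0,n)\|\to\lambda$. By Kingman's theorem, $n^{-1}\log\|\Phi(-n,0)\|$ has the same limit, namely $\inf_nn^{-1}\E[\log\|\Phi(0,n)\|]$. Hence $\Lambda_j=\sup_{i\le j}e^{-\lambda'(j-i)}\|\Phi(i,j)\|$ is finite.

Since $\Lambda_1\le\Lambda_0\max(1,e^{-\lambda'}C_0)$, the variable $\log\Lambda_1-\log\Lambda_0$ has an integrable positive part. Its ergodic averages $(\log\Lambda_n-\log\Lambda_0)/n$ therefore converge almost surely to its mean as $n\to\pm\infty$. They converge to $0$ in probability, by stationarity. So $\log\Lambda_n=o(|n|)$ almost surely. The same is true of $\log C'_n$, which is integrable.
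\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (a)}\label{app:nec}

Let $\lambda>0$. Put $\lambda_1=0.8\lambda$, $\lambda'=1.2\lambda$ and $\theta=0.1\lambda$. We will find $c,r>0$ such that, for infinitely many $m$, every estimator $\hat X$ based on $Y_{1:m}$ satisfies
\begin{equation}\label{eq:fail}
\PP(|\hat X-X_m|>r/8)\ge c/33 .
\end{equation}
This proves (a). Indeed, if $X_0$ were $\cY_0$-measurable, it would be a limit in probability of functions of $Y_{1-m:0}$, which contradicts \eqref{eq:fail} by stationarity.

\medskip\noindent\emph{Step 1: curves along which the data are constant.}
Where $\partial G$ has rank $\rho$, there is a set $\mathsf I$ of $d_x-\rho$ coordinates such that $\Psi_u(x)=(G(x,u),x_{\mathsf I})$ is a local $\mathcal C^2$ diffeomorphism. Given $\mathsf I$, a rational open ball $\mathsf O$, a rational open box $\mathsf Q$ and an integer $R_1$, let $\mathsf E$ be the set of $u\in\mathsf U^\ell$ such that:
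\begin{itemize}
\item $\Psi_u$ is injective with invertible derivative on $\overline{\mathsf O}$, and $\overline{\mathsf Q}\subset\Psi_u(\mathsf O)$;
\item the inverse map $\chi_u$ satisfies $\sup_{\mathsf Q}\|\partial^2\chi_u\|<R_1$.
\end{itemize}
These conditions are open in the $\mathcal C^2$ topology, so $\mathsf E$ is measurable. By the inverse function theorem and countability, we can fix the choices so that
\[
\Omega_0=\{U_{1:\ell}\in\mathsf E,\ X_0\in\chi_{U_{1:\ell}}(\mathsf Q)\}
\]
has positive probability.

On $\Omega_0$ write $X_0=\chi(\xi)$, where $\chi=\chi_{U_{1:\ell}}$. For $\iota\in\mathsf I$, let $\mathbf e_\iota$ be the coordinate direction in $\mathsf Q$ that corresponds to $x_\iota$. By Lemma~\ref{lem:leaf}, all constraints are constant along the image of any segment of $\mathsf Q$ in the direction $\mathbf e_\iota$. Also, the vectors $v^\iota=\partial\chi(\xi)\mathbf e_\iota$ form a basis of $\sN_0$. The $\iota$-th coordinate of $v^\iota$ is $1$, so $|v^\iota|\ge1$.

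\medskip\noindent\emph{Step 2: times of uniform expansion.}
Put $v^\iota_j=\Phi(0,j)v^\iota$. On $\Omega_0$ we have $\max_\iota n^{-1}\log|v^\iota_n|\to\lambda$. Call $m\ge1$ a \emph{record for $\iota$} if
\begin{equation}\label{eq:record}
|v_j^\iota|\le e^{-\lambda_1(m-j)}|v_m^\iota|\qquad\text{for }0\le j\le m .
\end{equation}
The running maximum of $\log|v_j^\iota|-\lambda_1j$ increases only at records, and at a record $m$ it increases by at most $\log C_{m-1}$. Hence, on $\Omega_0$,
\[
\liminf_{n\to\infty}\frac1n\sum_{\iota\in\mathsf I}\sum_{m=1}^n\mathbf 1\{m\text{ is a record for }\iota\}\log C_{m-1}\ge\lambda-\lambda_1>0 .
\]
Apply Fatou's lemma, and note that the variables $\log C_m$ are uniformly integrable. We obtain an index $\iota$ and a constant $c>0$ such that
\[
\PP(\Omega_0,\ m\text{ is a record for }\iota)\ge3c
\]
for infinitely many $m$. Fix this $\iota$ and drop it from the notation.

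By Lemma~\ref{lem:temp} and stationarity, there is $K$ such that, for each $m$, with probability at least $1-c$,
\begin{equation}\label{eq:tempered}
\Lambda_j+C_j'\le Ke^{\theta(m-j)}\qquad\text{for all }j\le m .
\end{equation}

Let $q(\xi)=\mu(\chi(\xi))|\det\partial\chi(\xi)|$, where $\mu$ also denotes the invariant density. Almost surely on $\Omega_0$ we have $q(\xi)>0$, and $\xi$ is a Lebesgue point of $q$ along its line in the direction $\mathbf e$. So there is $t_0>0$ such that, outside a subset of $\Omega_0$ of probability at most $c$, the segment $\{\xi+t\mathbf e:|t|\le t_0\}$ lies in $\mathsf Q$ and
\begin{equation}\label{eq:leb}
\int_{t_1/2<|t|<t_1}q(\xi+t\mathbf e)dt\ge\frac14\int_{|t|<t_1}q(\xi+t\mathbf e)dt\qquad\text{for all }t_1\le t_0 .
\end{equation}
Let $\Omega_m\subset\Omega_0$ be the event on which \eqref{eq:record}, \eqref{eq:tempered} and these last two properties hold. Then $\PP(\Omega_m)\ge c$ for infinitely many $m$.

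\medskip\noindent\emph{Step 3: a short piece of curve reaches a fixed size.}
Work on $\Omega_m$. For $|s|\le r\le1/2$ put
\[
t=s/|v_m|,\qquad x'=\chi(\xi+t\mathbf e),\qquad\delta_j=x_j(x',U)-X_j .
\]
By \eqref{eq:record}, $|tv_j|\le|s|e^{-\lambda_1(m-j)}$ and $|t|\le|s|e^{-\lambda_1m}$. In particular $|t|\le t_0$ once $m$ is large. Also $|\delta_0-tv_0|\le R_1t^2$.

Let $j\le m$, and suppose that $|\delta_i|\le2|s|e^{-\lambda_1(m-i)}$ for all $i<j$. By \eqref{eq:duhamel}, Lemma~\ref{lem:temp} and \eqref{eq:tempered},
\begin{align*}
|\delta_j-tv_j|&\le KR_1s^2e^{\theta(m-j)+\lambda'j-2\lambda_1m}+4K^2s^2\sum_{i<j}e^{\lambda'(j-i)-2(\lambda_1-\theta)(m-i)}\\
&\le K_1s^2e^{-\lambda_1(m-j)} .
\end{align*}
The second line uses $\lambda_1+\theta\le\lambda'<2(\lambda_1-\theta)$. The constant $K_1$ depends only on $K$, $R_1$ and $\lambda$. If $K_1r\le1/2$, induction on $j$ gives
\begin{equation}\label{eq:grow}
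|\delta_j|\le2|s|e^{-\lambda_1(m-j)}\quad(0\le j\le m),\qquad|\delta_m|\ge|s|/2 .
\end{equation}

Let $L(\xi)=\prod_{j=1}^mp(U_j|x_{j-1}(\chi(\xi),U))$. Since $\theta<\lambda_1/2$, we can fix $r>0$, independently of $m$, so small that $K_1r\le1/2$ and
\begin{equation}\label{eq:lik}
\Big|\log\frac{L(\xi+t\mathbf e)}{L(\xi)}\Big|\le\sum_{j<m}C_j|\delta_j|^{1/2}\le K\sqrt{2r}\sum_{i\ge1}e^{(\theta-\lambda_1/2)i}\le\log2 .
\end{equation}

\medskip\noindent\emph{Step 4: no estimator can succeed.}
On $\Omega_0$, the pair $(U_{1:m},\xi)$ has density $q(\xi)L(\xi)$. Fix the inputs and a maximal segment of $\mathsf Q$ in the direction $\mathbf e$, and give this segment the measure $\mathsf m$ with density $qL$. By Step 1, for almost all inputs the data $Y_{1:m}$ are constant on the segment, and hence so is $\hat X$.

Call a point of the segment a \emph{failure} if its state at time $m$ is at distance more than $r/8$ from $\hat X$. Call it \emph{good} if it is the centre of an open subinterval $\mathsf J$, with outer half $\mathsf J'$, such that:
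\begin{itemize}
\item on $\mathsf J$, the function $L$ is within a factor $2$ of its value at the centre;
\item $\int_{\mathsf J'}q\ge\frac14\int_{\mathsf J}q$;
\item on $\mathsf J'$, the state at time $m$ is at distance more than $r/4$ from its value at the centre.
\end{itemize}
By \eqref{eq:leb}, \eqref{eq:grow} and \eqref{eq:lik}, the true point $\xi$ is good on $\Omega_m$, with $\mathsf J$ of radius $r/|v_m|$.

If a good point is not a failure, then its set $\mathsf J'$ consists of failures, and $\mathsf m(\mathsf J)\le16\,\mathsf m(\mathsf J')$. Any compact subset of the union of these intervals $\mathsf J$ is covered by finitely many of them, with no point covered more than twice. So the union has $\mathsf m$-measure at most $32$ times that of the failures. Integrating over the segments and the inputs gives
\[
c\le\PP(\Omega_m)\le33\,\PP(|\hat X-X_m|>r/8),
\]
which is \eqref{eq:fail}.\qed

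\subsection{Proof of Theorem~\ref{thm:main} (b)}\label{app:suff}

Suppose that $\lambda\le0$, or that $\pi^\star$ has an atom with positive probability. We show that $\err(0)=0$ in both cases. Together with (a), this proves (b).

Let $Q_x$ be the law of $Y_1$ given $X_0=x$. The main point is to prove that
\begin{equation}\label{eq:pred}
Q_{X_0}=\PP(Y_1\in\cdot\,|\cY_0)\quad\text{almost surely}.
\end{equation}

\medskip\noindent\emph{Step 1: a test.}
Suppose that \eqref{eq:pred} fails. Then there is a measurable $\varphi$ with values in $[0,1]$ such that, with $\bar\varphi_j=\E[\varphi(Y_{j+1})|\cY_j]$,
\[
2c:=\E\big[(Q_{X_0}(\varphi)-\bar\varphi_0)^2\big]>0.
\]
Define the following function of a point $x$ and the data:
\[
S_n(x)=\sum_{j=\ell}^{n-1}\big(Q_{x_j(x,U)}(\varphi)-\bar\varphi_j\big)\big(\varphi(Y_{j+1})-\bar\varphi_j\big).
\]
By the ergodic theorem, $S_n(X_0)/n\to2c$ almost surely.

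Let $X_0'$ be a copy of $X_0$ given $\cY_\ell$. Then $S_n(X'_0)$ is a martingale for the filtration $\sigma(X_0')\vee\cY_n$, $n\ge\ell$, and its increments are bounded by $1$. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\PP(S_n(X_0')\ge cn)\le e^{-c^2n/2}.
\end{equation}

Everything so far also holds with $\ell$ replaced by $0$. If $\pi^\star$ has an atom with positive probability, then for that choice $\PP(X_0'=X_0)>0$, which contradicts \eqref{eq:azuma}. It remains to reach a contradiction when $\lambda\le0$.

\medskip\noindent\emph{Step 2: exchanging the two copies.}
Choose $\theta>0$ with $4\theta(d_x+1)<c^2/2$, and put
\[
r_n=e^{-4\theta n},\qquad\mathcal E_n=\cR_0\cap\{|X_0'-X_0|\le r_n\}.
\]
The event $\mathcal E_n$ is determined by $\cY_\ell$, $X_0$ and $X_0'$.

Both the function $G_0$ and the value $G_0(X_0)$ are $\cY_\ell$-measurable, so $G_0(X_0')=G_0(X_0)$. Let $n$ exceed a threshold that depends only on $R$ and $\theta$. By the implicit function theorem, on $\mathcal E_n$ the points $X_0$ and $X_0'$ are then joined by a curve as in Lemma~\ref{lem:leaf}. So they give the same values to all constraints, for almost every continuation of the inputs. It follows that, on $\mathcal E_n$, the law of $Y_{\ell+1:n}$ generated from the state $x_\ell(X_0',U)$ has density
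\[
L_n=\prod_{j=\ell+1}^n\frac{p(U_j|x_{j-1}(X_0',U))}{p(U_j|X_{j-1})}
\]
with respect to the law of $Y_{\ell+1:n}$ generated from $X_\ell$.

Given $\cY_\ell$, the pair $(X_0,X_0')$ is exchangeable. The left side of \eqref{eq:azuma} is therefore also the probability that $S_n(X_0)\ge cn$ when the data after time $\ell$ are generated from $x_\ell(X_0',U)$. Hence
\begin{equation}\label{eq:swap}
\PP(S_n(X_0')\ge cn)\ge\E\big[L_n\mathbf 1_{\mathcal E_n}\mathbf 1\{S_n(X_0)\ge cn\}\big].
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for \eqref{eq:swap}.}
Let $\mathcal D_n$ be the event that $\|\Phi(i,j)\|\le e^{\theta n}$ and $C_j'\le e^{\theta n}$ for all $0\le i\le j\le n$. As $\lambda\le0$, Lemma~\ref{lem:temp} with $\lambda'=\theta/2$ gives $\PP(\mathcal D_n)\to1$.

Put $\delta_j=x_j(X_0',U)-X_j$. On $\mathcal E_n\cap\mathcal D_n$ and for large $n$, induction in \eqref{eq:duhamel} gives
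\[
|\delta_j|\le e^{-3\theta n}+ne^{2\theta n}(2e^{-3\theta n})^2\le2e^{-3\theta n},\qquad0\le j\le n .
\]
Thus $|\log L_n|\le ne^{\theta n}(2e^{-3\theta n})^{1/2}$, and so $L_n\ge1/2$ for large $n$.

Let $\varpi$ be the law of $X_0$ given $\cY_\ell$. For any probability measure on $\R^{d_x}$, the set of points whose $r$-ball has mass below $r^{d_x+1}$ has mass tending to $0$ as $r\downarrow0$. To see this, divide a large cube into cubes of diameter $r$. Hence $\varpi(\mathsf B(X_0,r_n))\ge r_n^{d_x+1}$ with probability tending to one.

Conditioning on the whole process $(X,U)$, we find that the right side of \eqref{eq:swap} is at least
\[
\tfrac12\E\big[\varpi(\mathsf B(X_0,r_n))\mathbf 1_{\cR_0\cap\mathcal D_n}\mathbf 1\{S_n(X_0)\ge cn\}\big]\ge\tfrac12e^{-4\theta(d_x+1)n}\big(\PP(\cR_0)-o(1)\big).
\]
By the choice of $\theta$, this contradicts \eqref{eq:azuma}. So \eqref{eq:pred} holds.

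\medskip\noindent\emph{Step 4: detectability.}
By \eqref{eq:pred} and stationarity, the law of $Y_{j+1}$ given $(X_i,U_i)_{i\le j}$ is $\cY_j$-measurable for every $j$. So the law of $(Y_n)_{n\ge1}$ started from $X_0$ is $\cY_0$-measurable, and $X_0$ is independent of $(Y_n)_{n\ge1}$ given $\cY_0$.

Now let $X_0'$ be a copy of $X_0$ given $\cY_0$. The initial states $X_0$ and $X_0'$ almost surely give the data the same law. By (A1) 3., $|x_n(X_0',U)-X_n|\to0$ in probability. On the other hand, $X_0$ and $X_0'$ remain independent and identically distributed given $\cY_n$. Hence so are $X_n$ and $x_n(X_0',U)$. By stationarity,
\[
\err(0)=\E\big[|x_n(X_0',U)-X_n|\wedge1\big]\quad\text{for every }n,
\]
and therefore $\err(0)=0$.\qed

\subsection{Proofs of Theorem~\ref{thm:lin} and Proposition~\ref{prop:known}}\label{app:lin}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Suppose first that $\operatorname{rank}(AB)<d_\nu$. Given $(X_j)_{j<0}$ and $AX_0$, the noise $\nu_0$ has a density on a translate of $\ker(AB)$. As $B$ is injective, the corresponding conditional law of $X_0$ has no atoms. The filter $\pi^\star$ is a mixture of such laws, so it has no atoms either.

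Now suppose that $\operatorname{rank}(AB)=d_\nu$. Put $f=(AB)^+AF$ and $U_n=(AB)^+AX_n=f(X_{n-1})+\nu_n$. The model has the form \eqref{eq:input}, with
\begin{equation}\label{eq:T}
T_u(x)=F(x)+B(u-f(x)),\qquad k_u(x)=AT_u(x),\qquad p(u|x)=p_\nu(u-f(x)).
\end{equation}
The observation $Y_n$ in \eqref{eq:input} carries the same information as $AX_n$, and the two definitions of $\sN_0$ and $M_n$ agree. We check (A1).

By (A2) 1., $C_0$ is bounded by a polynomial in $|\nu_1|$. This gives (A1) 1.

If $\operatorname{rank}A\le d_\nu$, then $A$ and $AB$ have the same range, so $k_u(x)=ABu$ and $\rho=0$. Thus each alternative in (A2) 2.\ is one of the three cases discussed after (A1), and (A1) 2.\ holds.

Finally, let $x$ and $x'$ give the data the same law. The two densities of $U_{1:n}$ are continuous, so they agree everywhere. Hence $p_\nu(\cdot-f(x_n(x,u)))=p_\nu(\cdot-f(x_n(x',u)))$ for all $n\ge0$ and all $u$. A probability density has no non-zero period, so $f(x_n(x,u))=f(x_n(x',u))$. Equality of the laws and continuity also give $Ax_n(x,u)=Ax_n(x',u)$ for all $n\ge1$ and all $u$. The two trajectories therefore have the same outputs and are driven by the same noise $u_n-f(x_{n-1}(x,u))$. Every noise sequence arises in this way, so (A2) 3.\ gives (A1) 3.

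The result follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:limit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
By \eqref{eq:T}, $\err_n(0)=0$. Let $\cY_0^\Delta=\sigma(Y^\Delta_j:j\le0)$ and $\mathcal H_n=\sigma(X_j:j\le-n)\vee\cY_0^\Delta$. By stationarity and the Markov property, $\err_n(\Delta)$ is the error of a copy of $X_0$ given $\mathcal H_n$. Lemma~\ref{lem:copy} gives $\sup_n\err_n(\Delta)\le2\err(\Delta)$, which tends to $0$ if $\lambda\le0$.

For the converse we use a theorem of van Handel \cite{vh_stab} on stationary hidden Markov models. Suppose that the signal converges to its invariant law in total variation from almost every starting point, and that the observations have a strictly positive conditional density. The theorem states that $\bigcap_n\mathcal H_n=\cY_0^\Delta$ up to null sets. It applies here for every $\Delta>0$, so reverse martingale convergence gives $\err_n(\Delta)\to\err(\Delta)$ as $n\to\infty$. If $\lambda>0$, then $\err(\Delta)\to\err(0)>0$.
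\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We use the representation \eqref{eq:T}. The proof of Lemma~\ref{lem:dev} involves $C_j$ only through the derivatives of $T$, which are now bounded. So that lemma holds with a constant in place of $C'_j$.

\medskip\noindent\emph{Sufficiency.}
Choose $a>0$ with $\lambda<-a$, and take $\lambda'=-a$ in Lemma~\ref{lem:temp}. Put $\theta=a/8$ and $n=\lceil a^{-1}\log\Delta^{-1/2}\rceil$. Let $(X_j')_{j\le0}$ be a copy of the path $(X_j)_{j\le0}$ given $\cY^\Delta_0$, and put $\delta_j=X_j'-X_j$.

The pair $(X',Y^\Delta)$ has the same law as $(X,Y^\Delta)$. So $X'$ follows the inverse system with inputs $U_j'=(AB)^+AX_j'$, and $A\delta_j=\Delta^{1/2}(\epsilon_j-\epsilon_j')$ with $\epsilon'_j$ standard Gaussian. If $K$ is large, then with probability as close to one as we wish, uniformly in $\Delta$,
\[
|A\delta_j|\le K\Delta^{1/2}(1+|j|)\ \ (j\le0),\qquad\Lambda_j\le Ke^{\theta(j+n)}\ \ (j\ge-n),\qquad\Lambda_{-\ell}\le K .
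\]
We work on this event, and $C$ denotes constants that may depend on $K$ but not on $\Delta$. By Lemma~\ref{lem:copy} and Theorem~\ref{thm:lin}, $\E[|\delta_{-n}|\wedge1]\le2\err(\Delta)\to0$. So we may also suppose that $\omega=2K|\delta_{-n}|$ is as small as we wish.

Let $j<-\ell$. The vector $G(X_j',U'_{j+1:j+\ell})-G_j(X_j)$ consists of components of $A\delta_{j+1},\dots,A\delta_{j+\ell}$. Both $T$ and $G$ are uniformly Lipschitz in the inputs, and $U_j'-U_j=(AB)^+A\delta_j$. Therefore, while $|\delta_j|\le1$, Lemma~\ref{lem:dev} gives
\[
|\delta_{j+1}-M_j\Pi_j\delta_j|\le C\big(|\delta_j|^2+\Delta^{1/2}(1+|j|)\big).
\]
Iterating, for $-n\le j\le-\ell$,
\begin{equation}\label{eq:iter}
|\delta_j|\le\Lambda_j\Big(e^{-a(j+n)}|\delta_{-n}|+C\sum_{i=-n}^{j-1}e^{-a(j-i)}\big(|\delta_i|^2+\Delta^{1/2}(1+|i|)\big)\Big).
\end{equation}

We claim that
\begin{equation}\label{eq:crude}
|\delta_j|\le\omega e^{-(a-\theta)(j+n)}+\Delta^{3/8},\qquad-n\le j\le-\ell .
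\end{equation}
Suppose that this holds before time $j$. Using $a>2\theta$ and $e^{\theta n}\le C\Delta^{-1/16}$ in \eqref{eq:iter}, we obtain
\[
|\delta_j|\le(\omega/2+C\omega^2)e^{-(a-\theta)(j+n)}+C(1+n)\Delta^{7/16}.
\]
For small $\omega$ and $\Delta$, this proves \eqref{eq:crude} by induction.

Now insert \eqref{eq:crude} in \eqref{eq:iter} at $j=-\ell$, and use $\Lambda_{-\ell}\le K$. This gives
\[
|\delta_{-\ell}|\le C\big(e^{-an}+\Delta^{3/4}+\Delta^{1/2}\big)\le C\Delta^{1/2}.
\]
The last $\ell$ steps satisfy $|\delta_{j+1}|\le C(|\delta_j|+|A\delta_{j+1}|)$. Hence $|\delta_0|\le C\Delta^{1/2}$, which proves \eqref{eq:tight}.

\medskip\noindent\emph{Necessity.}
Assume \eqref{eq:tight} and controllability. Fix $n$ and write $\nu=(\nu_{1-n},\dots,\nu_0)$. Given $X_{-n}$, we have $Y^\Delta_{1-n:0}=\mathcal O(\nu)+\Delta^{1/2}\epsilon$ for a $\mathcal C^2$ map $\mathcal O$. By \eqref{eq:T}, $\nu$ is a Lipschitz function of $\mathcal O(\nu)$. In particular the derivative $\mathcal A$ of $\mathcal O$ at $\nu$ is injective. Let $\mathcal J$ be the derivative of $X_0$ with respect to $\nu$.

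Write a copy of $\nu$ given $(X_{-n},Y^\Delta_{1-n:0})$ as $\nu+\Delta^{1/2}w$, and let $X_0''$ be the state it produces. Given $(X_{-n},\nu,\epsilon)$, the density of $w$ is proportional to
\[
p_\nu^{\otimes n}(\nu+\Delta^{1/2}w)\exp\Big(-\tfrac12\big|\epsilon-\Delta^{-1/2}\{\mathcal O(\nu+\Delta^{1/2}w)-\mathcal O(\nu)\}\big|^2\Big).
\]
Dominated convergence applies, because $p_\nu$ is bounded and $\mathcal O$ has a Lipschitz inverse. So this law tends to $\mathcal N(\mathcal A^+\epsilon,(\mathcal A^\top\mathcal A)^{-1})$. Thus $\Delta^{-1/2}(X''_0-X_0)$ converges in law to a variable which, given the signal, is $\mathcal N(0,2P_n)$, where
\[
P_n=\mathcal J(\mathcal A^\top\mathcal A)^{-1}\mathcal J^\top,\qquad\|P_n\|^{1/2}=\sup\{|\mathcal Jw|:|\mathcal Aw|\le1\}.
\]
By the Markov property, $X_0''$ is a copy of $X_0$ given $\mathcal H_n\supset\cY^\Delta_0$. Lemma~\ref{lem:copy} and \eqref{eq:tight} then show that the sequence $\|P_n\|$ is tight. It is non-decreasing in $n$, so $\sup_n\|P_n\|<\infty$ almost surely.

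Call a time $j$ \emph{steerable} if the derivative of $X_j$ with respect to $\nu_{j-n_0+1:j}$ has a right inverse of norm at most $R_2$. Fix $R_2$ so that this has positive probability. Let $j\le0$ be steerable and let $v\in\sN_j$ be a unit vector. We can perturb the noise on $(j-n_0,j]$ so that the state perturbation at time $j$ is $v$, and then follow \eqref{eq:zero}. The resulting perturbation of the data is supported in $(j-n_0,j]$ and has norm at most a constant. The perturbation of $X_0$ is $\Phi(j,0)v$.

Take steerable times $0\ge j_1>j_2>\cdots$ at least $n_0$ apart, and unit vectors $v_i\in\sN_{j_i}$. The corresponding perturbations of the data have disjoint supports. Since $\sup_n\|P_n\|<\infty$, the map $(c_i)\mapsto\sum_ic_i\Phi(j_i,0)v_i$ is bounded from square-summable sequences to $\R^{d_x}$. Hence $\sum_i|\Phi(j_i,0)v_i|^2<\infty$. As the choices were arbitrary, $\|\Phi(j,0)|_{\sN_j}\|\to0$ almost surely as $j\to-\infty$ through steerable times.

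We finish with \cite[Lemma 3.4]{bp}. It states that a stationary ergodic sequence of matrices $D_i$ with $\E[\log^+\|D_0\|]<\infty$ and $\|D_0D_{-1}\cdots D_{-i}\|\to0$ almost surely has a strictly negative top Lyapunov exponent. Condition on $0$ being steerable. For successive steerable times $j<j'$, take the orthogonal projection onto $\sN_j$ followed by $\Phi(j,j')$. These matrices form a stationary ergodic sequence. Their norms have integrable $\log^+$, because the $M_j$ are bounded and the return time is integrable. Their top exponent is $\lambda/\PP(0\text{ is steerable})$. Hence $\lambda<0$.\qed

\subsection{Proof of Theorem~\ref{thm:diff}}\label{app:diff}

Let $\mathsf U$ be the space of continuous paths $[0,1]\to\R^{d_\nu}$ started at $0$, with Wiener measure $\mathbb W$. Under $\mathbb W$, let $\phi_t(x,u)$ solve $d\phi_t=g(\phi_t)dt+\tilde\sigma(\phi_t)du_t$ with $\phi_0=x$. Set
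\[
T_u(x)=\phi_1(x,u),\qquad k_u(x)=\big(h(\phi_t(x,u))\big)_{t\in\mathbb Q\cap[0,1]},
\]
\[
\log p(u|x)=\int_0^1f(\phi_t)^\top du_t-\frac12\int_0^1|f(\phi_t)|^2dt .
\]

We use the standard moment estimates for stochastic flows whose coefficients have three bounded derivatives \cite[Chapter 4]{kunita}. The flow has a version that is $\mathcal C^2$ in $x$. For each $q\ge2$, its first two derivatives are bounded and Lipschitz as functions of $x$ with values in $\mathbb L_q(\mathbb W)$. By the Burkholder--Davis--Gundy inequality, $\log p(\cdot|x')$ is Lipschitz in $x'\in\mathsf B(x,1)$ with values in $\mathbb L_q(\mathbb W)$, with a constant of order $1+|x|$. Kolmogorov's continuity theorem then gives a continuous version of $p$. It also gives
\[
\int C(x,u)\,\mathbb W(du)\le K(1+|x|)
\]
for some constant $K$, where $C(x,u)$ is the value of $C_0$ when $(X_0,U_1)=(x,u)$.

Let $U_n=(\tilde U_{n-1+t}-\tilde U_{n-1})_{t\in[0,1]}$. Neither \eqref{eq:sde} nor the equation for $\phi$ explodes, so Girsanov's theorem applies to \eqref{eq:invsde}. It shows that $U_n$ has density $p(\cdot|X_{n-1})$ given the past, and that $X_{n-1+t}=\phi_t(X_{n-1},U_n)$. The model therefore has the form \eqref{eq:input}. Up to null sets, $\cY_0=\sigma(h(X_t):t\le0)$, and the two definitions of $\lambda$ agree. We check (A1).

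The transitions of the Markov chain $(X_n,U_n)$ depend only on $X_n$, so this chain is ergodic. The relative entropy of $p(u|x)\mathbb W(du)$ with respect to $\mathbb W$ is $\frac12\E[\int_0^1|f(X_t)|^2dt\,|X_0=x]$. The variational inequality for relative entropy gives
\[
\E[\log C_0]\le\frac12\int|f|^2d\mu+\int\log\big(K(1+|x|)\big)\mu(dx)<\infty .
\]
This is (A1) 1. Next, (A1) 2.\ holds because $\mu$ has a density and full support. Finally, (A1) 3.\ follows from (A3) 3. Theorem~\ref{thm:main} and Lemma~\ref{lem:limit} complete the proof.\qed

\end{document}
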